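# Paying the Toll: Sharp Limits of Logistic Bridging on Ising-Type Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

The sampler HiSS (Mohanty and Zhang, 2026) jumps between isolated modes by adding logistic noise to a discrete state and then denoising it. We determine how much such jumps can gain. Our targets are Ising models on $d$ spins with spectral width at most $M$, fields at most $d$, and an optional concave Lipschitz penalty on the magnetization. The refinement step is any single-site sampler, or DMALA with vanishing step size.

For each barrier height $b$ up to that of the Curie–Weiss model, we find the least exponent $\tau_M(b)$ such that HiSS can mix in $e^{\tau_M(b)d+o(d)}$ steps on a target with a bottleneck of mass $e^{-bd}$. The optimum is over all such targets and all tunings. Bridging divides the barrier exponent by at most $\max(1,M-1)$, and this factor is sharp. We also find the exponential rate of the largest speed-up over Gibbs sampling, which is zero exactly when $M\le2$. For unpenalized models we prove power-law lower bounds for subexponential bottlenecks as well. These allow DMALA a fixed step size below an explicit threshold.

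## 1 Introduction

A local sampler can pass between two modes only by visiting the states that separate them. If those states have total mass $\delta$, it needs on the order of $1/\delta$ steps or more. Nonlocal proposals escape this argument because they can skip the separating states.

HiSS builds a nonlocal proposal from logistic noise and a coordinatewise denoiser. Mohanty and Zhang (2026) report large gains on multimodal benchmarks, including a small Ising model, and suggest skewed or mode-aware proposals as the next improvement. Their convergence analysis does not compare HiSS with a local sampler. It therefore leaves open how much of a barrier the bridge removes, and how much a better kernel could remove.

We answer both questions for Ising-type energies with fields at most $d$. The first two results below are stated for single-site refinement, or DMALA with step size $\alpha\to0$. Section 5 gives the explicit correction for fixed $\alpha$. Our contributions are as follows.

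- **An exact trade-off.** We find the least mixing exponent compatible with a given barrier (Theorem 5.5). The lower bound holds on every interaction graph and at every noise scale. With single-site refinement it also holds for every coordinatewise kernel. A capped Curie–Weiss model attains it.
- **The largest speed-up.** We compute the exponential rate of the largest possible gain over Gibbs sampling (Theorem 5.6). It is positive exactly above spectral width $2$, twice the width at which Gibbs sampling can become slow.
- **Subexponential barriers.** On Ising models of bounded width, a bottleneck of superpolynomially small mass forces superpolynomial mixing (Theorem 5.7). This holds for single-site refinement and for DMALA with $\alpha(M+1/(2\eta^2))\le2$, where $\eta$ is the noise scale.

## 2 Related Works

**Noise–Denoise and Gradient-Based Samplers.** HiSS adapts diffusive Gibbs sampling (Chen et al., 2024) to discrete spaces. It refines with GWG (Grathwohl et al., 2021) or DMALA (Zhang et al., 2022), and its analysis follows the minorization argument of Pynadath et al. (2024). Gissler et al. (2026) study the convergence of related discrete Langevin samplers. Our concern is what no tuning can achieve.

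**Limits of Nonlocal Moves.** The closest work in spirit is Mangoubi et al. (2018), who bound the flow of Hamiltonian Monte Carlo across a cut by the mass of its boundary. Hamiltonian trajectories must cross that boundary, whereas bridge moves need not. Woodard et al. (2009) give conditions for slow tempering, and Guan and Krone (2007) show that occasional long jumps can help. Path comparison goes back to Diaconis and Saloff-Coste (1993). We know of no earlier result that identifies the exponents found here.

**Spectral Conditions.** Below spectral width $1$, Ising models satisfy strong functional inequalities (Bauerschmidt and Bodineau, 2019; Eldan et al., 2022). Above it, Kunisky (2023) gives evidence of worst-case hardness. Our bounds are unconditional and apply to each target separately.

**Discrete Transport.** Ollivier and Villani (2012) and Gozlan et al. (2014) prove entropy convexity along interpolations on the cube. We borrow coordinate-by-coordinate interpolation from the latter, and the Gaussian lifting from Bauerschmidt and Bodineau. Tracking two complementary configurations is familiar from the four functions theorem (Ahlswede and Daykin, 1978). The new step combines these ideas into a sharp bound on the mass of a separator under an interacting measure.

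## 3 Preliminaries

**Target Distribution.** Let $\Theta=\{-1,1\}^d$, $\sigma(x)=\sum_i x_i$ and $\pi\propto e^U$. Fix $M>1$ and $\Lambda\ge0$. An *$(M,\Lambda)$-energy* is a function
$$\tfrac12x^\top Jx+h^\top x+\psi(\sigma(x)),\qquad 0\preceq J\preceq M\,\mathrm{Id},$$
where $\psi$ is concave and $\Lambda$-Lipschitz on $[-d,d]$. Adding a multiple of the identity to $J$ does not change $\pi$, so only the width of the spectrum matters. The target is *Ising* if $\psi=0$.

**HiSS.** We write $x,a$ for the variables $\theta,\theta_a$ of Mohanty and Zhang. Put
$$k(a\mid x)=\prod_i\frac1{4\eta}\operatorname{sech}^2\frac{a_i-x_i}{2\eta},\qquad p_a(x)\propto\pi(x)k(a\mid x),\qquad q_a(x)\propto k(a\mid x).$$
A sweep has three parts.

1. *Noise:* draw $a\sim k(\cdot\mid x)$.
2. *Bridge:* propose $y\sim q_a$ and accept with probability $\min\{1,\frac{p_a(y)q_a(x)}{p_a(x)q_a(y)}\}=\min\{1,\frac{\pi(y)}{\pi(x)}\}$.
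3. *Refine:* take $L$ steps of a $p_a$-reversible kernel $\Phi$.

Let $t_{\rm mix}$ be the number of sweeps needed to come within total variation $1/4$ of $\pi$ from every start. The *cost* is $T=(L+1)t_{\rm mix}$. The parameter $G$ of the original algorithm only thins the output. We write $t_{\rm Gibbs}$ for the mixing time of the random-scan Gibbs sampler.

**Flows and Bottlenecks.** For $x\ne y$, let $F_{\rm br}(x,y)$ and $F_\Phi(x,y)$ be the stationary probabilities of moving from $x$ to $y$ in one bridge step and in one refinement step. Both are symmetric, and we extend them to sets by summation.

A set $V$ *separates* disjoint sets $A,B$ if it meets every shortest cube path from any point of $A$ to any point of $B$, endpoints included. A *$\delta$-bottleneck* is a set $A$ with $1/4\le\pi(A)\le1/2$, together with a set $V$ that separates $A$ from $A^c$ and has $\pi(V)\le\delta$.

A chain started from $\pi(\cdot\mid A)$ is outside $A$ at time $t_{\rm mix}$ with probability at least $1/4$. Counting exits in stationarity therefore gives
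$$T\ge\frac1{16\max\{F_{\rm br}(A,A^c),F_\Phi(A,A^c)\}}.\tag{1}$$

**Free Energies.** Define
$$I(m)=\tfrac{1+m}2\log(1+m)+\tfrac{1-m}2\log(1-m)=\sum_{j\ge1}\frac{m^{2j}}{2j(2j-1)},$$
$$g_\kappa(m)=\tfrac12Mm^2-\kappa I(m),\qquad \Psi_\kappa=\max_{0\le m\le1}g_\kappa(m).$$
Then $\Psi_\kappa=0$ exactly when $M\le\kappa$, and $\Psi_1$ is the Curie–Weiss barrier.

Throughout, $d$ is sufficiently large. The constant $C$ depends only on $M,\Lambda$, and on $\kappa,b,c$ where these appear. It never depends on $\eta,\alpha$ or $L$.

## 4 Two-Replica Interpolation

The current and proposed states of a bridge move are both weighted by the same product measure. The next lemma shows that if a product measure reaches two sets of high energy, then every separator between them has substantial mass.

**Lemma 4.1.** *Let $q$ be a positive product probability measure, $W$ an $(M,\Lambda)$-energy, and $\kappa\ge2$. If $V$ separates $A,B\subseteq\{W\ge0\}$, then*
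$$\sum_{x\in V}q(x)e^{W(x)}\ \ge\ \big(q(A)q(B)\big)^{\kappa/2}\exp\big(-d\Psi_\kappa-C\sqrt{d\log d}\big).$$

**Why Two Replicas?** We draw one configuration from $A$ and one from $B$, and let them exchange spins one at a time. The first must pass through $V$. We transport Gaussian observations of both configurations alongside them, which reduces the entropy balance to an inequality for a single spin.

If their total energy dropped too far during the exchange, one replica would certify that $q$ has mass greater than one. A suitable order of exchanges then ensures that the first replica bears at most half of the drop. No mean-field approximation is used, so $J$ may have any rank and any sign pattern.

## 5 Theoretical Analysis

**Assumption 5.1.** $U$ is an $(M,\Lambda)$-energy with $|h_i|\le d$.

**Assumption 5.2.** One of the following holds.

(i) $\Phi$ is *single-site*: it changes at most one spin per step, as Gibbs sampling and GWG do. In this case set $\varepsilon=0$.

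(ii) $\Phi$ is DMALA. Its proposal is
$$Q_a(x,y)\propto\exp\big(\tfrac12\nabla U_a(x)^\top(y-x)-\|y-x\|^2/(2\alpha)\big),$$
$$\nabla U_a(x)=(J-D)x+h+\psi'(\sigma(x))\mathbf 1+\tfrac1\eta\tanh\tfrac{a-x}{2\eta}.$$
Here $D$ is diagonal with $0\preceq D\preceq M\,\mathrm{Id}$, and $\psi'$ is a supergradient bounded by $\Lambda$. In this case set $\varepsilon=3e^{2M+3\Lambda-1/(2\alpha)}$.

The matrix $D$ selects the extension of $U$ off the cube. Taking $D=\operatorname{diag}J$ gives the usual zero-diagonal one. Taking $D=M\,\mathrm{Id}$ covers every quadratic extension that satisfies the smoothness and concavity assumptions of Mohanty and Zhang.

We first bound the two flows. All proofs are in the Appendix.

**Proposition 5.3.** *Under Assumption 5.1, if $V$ separates $A,B$, then for every $\eta>0$ and $\kappa\ge2$,*
$$F_{\rm br}(A,B)\le e^{C\sqrt{d\log d}}\big(e^{d\Psi_\kappa}\pi(V)\big)^{1/(\kappa-1)}.$$

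**Proposition 5.4.** *Under Assumptions 5.1 and 5.2, if $V$ separates $A,B$, then $F_\Phi(A,B)\le(d+1)^2e^{\varepsilon d}\pi(V)$ for every $\eta>0$.*

### 5.1 The Exact Trade-off

For $0<b\le\Psi_1$, let $m_b$ be the smallest positive solution of $g_1(m)=b$. Define
$$\tau_M(b)=b-\max_{0\le m\le m_b}g_2(m).$$

**Theorem 5.5.** *Let $0<b\le\Psi_1$ and $\delta=e^{-bd+\sqrt d}$.*

*(a) Under Assumptions 5.1 and 5.2, if $\pi$ has a $\delta$-bottleneck, then for all $\eta$ and $L$,*
$$T\ge\exp\big(d\min\{\tau_M(b),\,b-\varepsilon\}-C\sqrt{d\log d}\big).$$

*(b) Some target satisfying Assumption 5.1 with $\Lambda=M$ has a $\delta$-bottleneck and $T\le d^Ce^{d\tau_M(b)}$. Here $\eta=d$, $L=1$, and $\Phi$ is either Gibbs sampling or DMALA with $\alpha=1/\log d$. When $b=\Psi_1$, the target can be taken to be Ising.*

The two exponents agree for single-site refinement and whenever $\alpha\to0$. If $M\le2$, then $\tau_M(b)=b$, so the bridge removes none of the barrier.

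If $M>2$, then $\tau_M(b)<b$, so the exponent in (a) equals $\tau_M(b)$ for all $\alpha$ below a positive constant. The bound $I(m)\ge m^2/2$ gives $g_2\le\frac{M-2}{M-1}g_1$, and $\tau_M(b)=I(m_b)$ for small $b$. Hence
$$\tau_M(b)\ge\frac b{M-1},\qquad\lim_{b\to0}\frac{b}{\tau_M(b)}=M-1 .$$

The next theorem needs no bottleneck and compares mixing times directly.

**Theorem 5.6.** *Under Assumptions 5.1 and 5.2, for all $\eta$ and $L$,*
$$t_{\rm Gibbs}\le T\exp\big(d\max\{\Psi_2,\varepsilon\}+C\sqrt{d\log d}\big).$$
*For the Curie–Weiss model $U=M\sigma^2/(2d)$, with HiSS tuned as in Theorem 5.5(b), we have $t_{\rm Gibbs}\ge d^{-C}e^{d\Psi_2}\,T$.*

**Other Kernels.** The proof of Proposition 5.3 uses only three facts: the noise is coordinatewise with positive density, $q_a$ is a positive product measure, and $\log(p_a/q_a)$ has polynomial oscillation. With single-site refinement, the limits above therefore apply to Gaussian, Gumbel and skewed kernels, and to target-dependent product denoisers of this kind. None of these improves the optimal exponents.

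### 5.2 Subexponential Barriers

**Theorem 5.7.** *Let $\pi$ be Ising with $0\preceq J\preceq M\,\mathrm{Id}$ and arbitrary fields. Suppose it has a $\delta$-bottleneck with $\delta\le1$.*

*(a) If $\Phi$ is single-site, then $T\ge\delta^{-1/M}/(64d^2)$.*

*(b) If $\Phi$ is DMALA as in Assumption 5.2 and $\alpha(M+1/(2\eta^2))\le2$, then $T\ge(d\delta)^{-s/8}/64$, where $s=\mathbb P(|N(0,1)|>\sqrt M)$.*

The condition in (b) is the step-size condition of Mohanty and Zhang, applied to the conditional energy $U_a$ on which DMALA runs.

**Comparison to the Original Guarantee.** In Theorem 5.5 of Mohanty and Zhang, $1/\eta$ has a positive coefficient in the exponent of the minorization constant. As printed, that constant equals one for a suitable $\eta$, which would contradict our bounds. The $1/\eta$ terms are negative earlier in their proof, so this appears to be a sign error. We use none of their convergence results.

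## 6 Examples

### 6.1 Capped Curie–Weiss Models

**Proposition 6.1.** *Fix $0<c\le1$ and let $U=\frac M{2d}\min\{\sigma^2,c^2d^2\}$. Put $b=\max_{[0,c]}g_1$ and $\tau=b-\max_{[0,c]}g_2$. Then $U$ is an $(M,M)$-energy, $\pi$ has a $d^Ce^{-bd}$-bottleneck, and $t_{\rm Gibbs}\ge d^{-C}e^{bd}$. With the tuning of Theorem 5.5(b), $T\le d^Ce^{\tau d}$.*

The optimal crossing uses both parts of HiSS. Refinement takes the chain to the magnetization $m$ that maximizes $g_2$ on $[0,c]$, and the bridge then jumps to $-m$. For $M=4$ and $c=1$, Gibbs sampling needs about $e^{1.31d}$ steps, and HiSS with this tuning needs about $e^{0.65d}$.

### 6.2 Lattice Ising Models

At a sufficiently low fixed temperature, the zero-field ferromagnet on a $\sqrt d\times\sqrt d$ grid with free boundary has an $e^{-\Omega(\sqrt d)}$-bottleneck (Randall, 2006; Levin and Peres, 2017, Chapter 15). Its spectral width is bounded. Under either hypothesis of Theorem 5.7, HiSS therefore needs $e^{\Omega(\sqrt d)}$ steps.

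## 7 Conclusion

**Limitations.** The sharp bounds lose a factor $e^{C\sqrt{d\log d}}$, so they say nothing about small benchmarks. We do not know whether the DMALA term $\varepsilon$ is necessary. For $M>2$ and $b<\Psi_1$, our matching examples use the penalty $\psi$. For pure Ising models, we therefore only place the largest ratio of barrier exponent to mixing exponent between $\Psi_1/(\Psi_1-\Psi_2)$ and $M-1$. The former is asymptotic to $M/(2\log2)$.

**Discussion.** Logistic bridging can save an exponential factor, but on these targets it cannot make an exponential barrier polynomial. The logistic kernel already attains the optimal exponents. Improving them requires a structural change, such as correlating the spins in the noise or in the denoiser.

# Appendix

## A Proof of Theorems

### A.1 Proof of Lemma 4.1

Assume $A$ and $B$ are nonempty. Write $W=W_0+\psi(\sigma)$, where $W_0(x)=\frac12x^\top Jx+h^\top x$.

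**Step 1: the interpolation.** Let $K=(J/\kappa)^{1/2}$, and let $\varphi(z\mid x)$ be the density of $N(Kx,\mathrm{Id})$. Consider the joint laws
$$\nu_0(x,z)=q(x\mid A)\varphi(z\mid x),\qquad\nu_1(x,z)=q(x\mid B)\varphi(z\mid x).$$
Their $z$-marginals $\rho_0,\rho_1$ are finite Gaussian mixtures. The Knothe (1957) map $\chi$ from $\rho_0$ to $\rho_1$ is therefore $C^1$ and triangular, with $\partial_i\chi_i>0$ and $\rho_0=(\rho_1\circ\chi)\prod_i\partial_i\chi_i$.

Draw $z_0\sim\rho_0$, and put $z_1=\chi(z_0)$ and $z_\lambda=(1-\lambda)z_0+\lambda z_1$. The map $z_0\mapsto z_\lambda$ is injective. Its Jacobian is $\prod_i(1-\lambda+\lambda\partial_i\chi_i)\ge\prod_i(\partial_i\chi_i)^\lambda$. Hence the density of $z_\lambda$ satisfies
$$\rho_\lambda(z_\lambda)\le\rho_0(z_0)^{1-\lambda}\rho_1(z_1)^\lambda.\tag{2}$$

Given $z_0$, draw $X\sim\nu_0(\cdot\mid z_0)$ and $Y\sim\nu_1(\cdot\mid z_1)$ independently, and put $\Delta=Y-X$. Independently of these, draw i.i.d. uniform times $t_i\in\{1/d^2,2/d^2,\dots,1\}$. For each $\lambda\in\{0,1/d^2,\dots,1\}$, set
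$$\xi_i=\mathbf 1\{t_i\le\lambda\},\qquad Z_i=X_i+\xi_i\Delta_i,\qquad Z_i'=Y_i-\xi_i\Delta_i.$$
Let $\mathcal F_i$ be generated by $z_0$ and $(X_j,Y_j,t_j)_{j\le i}$. Let $P_i^0,P_i^1$ be the laws of $X_i,Y_i$ given $\mathcal F_{i-1}$, and put $P_i^\lambda=(1-\lambda)P_i^0+\lambda P_i^1$. Given $\mathcal F_{i-1}$, the spins $Z_i$ and $Z_i'$ have laws $P_i^\lambda$ and $P_i^{1-\lambda}$.

**Step 2: importance weights.** Define
$$R=\frac{q(Z)\varphi(z_\lambda\mid Z)}{\rho_\lambda(z_\lambda)\prod_iP_i^\lambda(Z_i)},\qquad R'=\frac{q(Z')\varphi(z_{1-\lambda}\mid Z')}{\rho_{1-\lambda}(z_{1-\lambda})\prod_iP_i^{1-\lambda}(Z'_i)}.$$
For fixed $x$, each factor $\mathbf 1\{Z_i=x_i\}/P_i^\lambda(x_i)$ has conditional mean at most one, with $0/0=0$. Also $\mathbb E[\varphi(z_\lambda\mid x)/\rho_\lambda(z_\lambda)]\le1$. Thus $\mathbb E[R\,\mathbf 1\{Z=x\}]\le q(x)$, and likewise for $(R',Z')$. By Markov's inequality, outside an event of probability $3d^{-5}$,
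$$R\le d^5,\qquad R'\le d^5,\qquad R\,e^{W(Z)}\mathbf 1\{Z\in V\}\le d^5\sum_Vqe^W.\tag{3}$$

**Step 3: the entropy balance.** Put $v=K(z_1-z_0)$ and $S=W_0(Z)+W_0(Z')-W_0(X)-W_0(Y)$. Since $Z+Z'=X+Y$, expanding the squares gives
$$\log\frac{\varphi(z_\lambda\mid Z)\varphi(z_{1-\lambda}\mid Z')}{\varphi(z_0\mid X)\varphi(z_1\mid Y)}=\lambda(1-\lambda)\|z_1-z_0\|^2-\sum_iv_i\Delta_i|\xi_i-\lambda|-\frac S\kappa.$$
We combine this identity with (2) and three further facts:

- $q(Z)q(Z')=q(X)q(Y)$, because $q$ is a product measure.
- $\rho_0(z_0)\prod_iP_i^0(X_i)=q(X)\varphi(z_0\mid X)/q(A)$, and likewise for $Y$.
- $\|z_1-z_0\|^2\ge(\kappa/M)\|v\|^2$.

The result is
$$\frac S\kappa\ge\log\frac{q(A)q(B)}{RR'}-\sum_i\ell_i,\tag{4}$$
where
$$\ell_i=v_i\Delta_i|\xi_i-\lambda|-\frac\kappa M\lambda(1-\lambda)v_i^2+\log\frac{P_i^\lambda(Z_i)P_i^{1-\lambda}(Z_i')}{P_i^0(X_i)P_i^1(Y_i)}.$$

Fix $i$. Let $u_\lambda$ be the mean of $P_i^\lambda$, and put $m=\sqrt{\lambda(1-\lambda)}\,|u_1-u_0|\le1$. The function $y\mapsto I(\sqrt y)$ is convex and vanishes at zero, so it is also superadditive. Therefore
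$$(1-\lambda)I(u_0)+\lambda I(u_1)\ge I\Big(\sqrt{u_\lambda^2+m^2}\Big)\ge I(u_\lambda)+I(m).$$
Add the same inequality with $1-\lambda$ in place of $\lambda$. A spin with mean $u$ has entropy $\log2-I(u)$, so the logarithm in $\ell_i$ has conditional mean at most $-2I(m)$.

The other two terms have conditional mean
$$\lambda(1-\lambda)\big(2v_i(u_1-u_0)-\kappa v_i^2/M\big)\le Mm^2/\kappa.$$
Hence $\mathbb E[\ell_i\mid\mathcal F_{i-1}]\le2g_\kappa(m)/\kappa\le2\Psi_\kappa/\kappa$.

It remains to control fluctuations. Gaussian concentration gives $\|z_0\|,\|z_1\|\le C\sqrt d$, and so $\|v\|\le C\sqrt d$, except with probability $2e^{-d/2}$. Given $z_0$, the first term of $\ell_i$ is bounded by $2|v_i|$, so Azuma's inequality applies to it.

Each of the four logarithms has the form $-N$, where $N=-\log P(\text{outcome})\ge0$ for a two-point conditional law $P$. Conditionally, $\mathbb Ee^{N/2}\le\sqrt2$. Thus $\mathbb Ee^{u(N-\mathbb EN)}\le e^{Cu^2}$ for $|u|\le1/4$, and Chernoff's bound applies with $|u|=\sqrt{\log d/d}$. Altogether, except with probability $O(d^{-5})$,
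$$\sum_i\ell_i\le2d\Psi_\kappa/\kappa+C\sqrt{d\log d}.\tag{5}$$

**Step 4: the order of exchanges.** The times $t_i$ are distinct with probability at least $1/2$. Condition on this event and on $z_0,X,Y$. As $\lambda$ increases, the $r$ disagreeing spins are exchanged one at a time in uniformly random order. So $Z$ follows a shortest path from $X$ to $Y$.

We have $W_0(Z)-W_0(Z')=\nabla W_0(\frac{X+Y}2)^\top(Z-Z')$. Each exchange therefore changes this difference by an amount that does not depend on the order.

Subtract from these increments their average. Every order has a cyclic shift whose centered partial sums are all nonnegative: start just after a minimal partial sum (Spitzer, 1956). So with probability at least $1/r$, after each fraction $\mu$ of the exchanges,
$$W_0(Z)-W_0(Z')\ge(1-2\mu)\big(W_0(X)-W_0(Y)\big).$$
Equivalently, $W_0(Z)\ge S/2+(1-\mu)W_0(X)+\mu W_0(Y)$.

By Hoeffding's inequality for sampling without replacement, $\sigma(Z)$ stays within $C\sqrt{d\log d}$ of $(1-\mu)\sigma(X)+\mu\sigma(Y)$ along the whole path, except with probability $O(d^{-3})$. Now $\psi$ is concave and Lipschitz, and $W(X),W(Y)\ge0$. Hence, with unconditional probability at least $1/(2d)-O(d^{-3})$, $Z$ follows a shortest path and
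$$W(Z)\ge S/2-C\sqrt{d\log d}\quad\text{for every }\lambda.\tag{6}$$

**Step 5: conclusion.** By a union bound, (3) and (5) hold at all $d^2+1$ values of $\lambda$, except with probability $O(d^{-3})$. So there is an outcome on which they hold together with the event of Step 4. On this outcome, choose $\lambda$ with $Z\in V$. Then (3)–(6) give
$$d^5\sum_Vqe^W\ge R\,e^{W(Z)}\ge R^{1-\kappa/2}(R')^{-\kappa/2}\big(q(A)q(B)\big)^{\kappa/2}e^{-d\Psi_\kappa-C\sqrt{d\log d}}.$$
Since $\kappa\ge2$, the first two factors on the right have product at least $d^{-5(\kappa-1)}$. ∎

### A.2 Proof of Proposition 5.3

Fix $a$, and write $p=p_a$, $q=q_a$ and $w=p/q$. Then $\log w=U+\text{const}$ is an $(M,\Lambda)$-energy with oscillation at most $Cd^2$. Put $A_t=A\cap\{w\ge t\}$, define $B_t$ likewise, and let $n(t)=q(A_t)q(B_t)$. The flow given $a$ is
$$\sum_{x\in A,\,y\in B}q(x)q(y)\min\{w(x),w(y)\}=\int_0^\infty n(t)\,dt\le\Big(1+\log\frac{\max w}{\min w}\Big)\sup_tt\,n(t).$$

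Since $t\,q(A_t)\le1$ and $t\,q(B_t)\le1$, we have $n(t)\ge(t\,n(t))^2$. Lemma 4.1 with $W=\log(w/t)$ gives
$$e^{d\Psi_\kappa+C\sqrt{d\log d}}\,p(V)\ge t\,n(t)^{\kappa/2}\ge(t\,n(t))^{\kappa-1}.$$
Combine the two displays and average over $a$, using Jensen's inequality and $\mathbb Ep_a(V)=\pi(V)$. ∎

### A.3 Proof of Proposition 5.4

A single-site move from $A$ to $B$ starts or ends in $V$, so in that case $F_\Phi(A,B)\le\pi(V)$.

For DMALA, let $x,y$ be at Hamming distance $r$. Put $u=1/\eta$ and $\beta=2/\alpha-M-\Lambda$. The normalizer of $Q_a(x,\cdot)$ is at least one, so
$$Q_a(x,y)Q_a(y,x)\le\exp\big(-\tfrac12(\nabla U_a(y)-\nabla U_a(x))^\top(y-x)-4r/\alpha\big)\le e^{2r(u-\beta)}.$$
This product is also at most one. Direct integration gives
$$\int\sqrt{k(a\mid x)k(a\mid y)}\,da=(u/\sinh u)^r,\qquad u/\sinh u\le(1+2u)e^{-u}\le2e^{-u/2}.$$
Bound the minimum in the Metropolis flow by the geometric mean. Treating $u\le\beta$ and $u>\beta$ separately, we obtain
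$$F_\Phi(x,y)\le\sqrt{\pi(x)\pi(y)}\,\zeta^r,\qquad\zeta=2e^{-\beta/2}.\tag{7}$$

Take a pair with one state in $A$ and one in $B$, labeled so that $\pi(x)\le\pi(y)$. Let $U_0=U-\psi(\sigma)$, extended convexly using $J$. Walk from $x$ to $y$, flipping the disagreeing spins in decreasing order of $\partial_iU_0(x)(y_i-x_i)$. The walk meets $V$ at some state $z$, after $j$ flips. With $\mu=j/r$,
$$U_0(z)\ge U_0(x)+\mu\nabla U_0(x)^\top(y-x)\ge(1-\mu)U_0(x)+\mu U_0(y)-2Mj.$$
The penalty loses at most a further $4\Lambda j$.

Put $P(x,y)=F_\Phi(x,y)/\pi(x)$ and $\omega^2=e^{2M+4\Lambda}\zeta$. By (7),
$$F_\Phi(x,y)\le\big(\pi(x)P(x,y)\big)^{1-\mu}\big(\pi(y)\zeta^r\big)^\mu\le\pi(z)P(x,y)^{1-\mu}\omega^{2j}.$$
Fix $z,j,r$. There are at most $\binom dj\le(ed/j)^j$ choices of $x$, where the last expression is read as $1$ if $j=0$. For each of them, Hölder's inequality bounds the sum of $P(x,y)^{1-\mu}$ over $y$ at distance $r$ by $\binom dr^\mu\le(ed/j)^j$.

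Finally, $(ed\omega/j)^{2j}\le e^{2\omega d}$ and $2\omega\le\varepsilon$. Sum over $z\in V$, $j$ and $r$. ∎

### A.4 Proof of Theorem 5.5

Choose $\kappa=\max\{2,Mm_b/\operatorname{artanh}m_b\}$. We have $g_\kappa'(m)=Mm-\kappa\operatorname{artanh}m$, and $\operatorname{artanh}(m)/m$ is increasing.

- If $\kappa=2$, then $g_2$ decreases beyond $m_b$. Hence $\tau_M(b)=b-\Psi_2$.
- If $\kappa>2$, then $m_b$ maximizes $g_\kappa$, and $g_2$ increases on $[0,m_b]$. Hence $\tau_M(b)=I(m_b)$ and $b-\Psi_\kappa=(\kappa-1)I(m_b)$.

In both cases $\tau_M(b)=(b-\Psi_\kappa)/(\kappa-1)$. Part (a) now follows from (1) and Propositions 5.3 and 5.4.

Part (b) is Proposition 6.1 with $c=m_b$. When $b=\Psi_1$ we may instead take $c=1$, because $g_2=g_1-I$ decreases beyond the maximizer of $g_1$. ∎

### A.5 Proof of Theorem 5.6

The second claim is Proposition 6.1 with $c=1$. For the first, fix $f:\Theta\to\mathbb R$ and define
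$$\mathcal E_F=\tfrac12\sum_{x\ne y}F(x,y)(f(x)-f(y))^2,\qquad\mathcal D=\sum_{\text{edges }xy}\min\{\pi(x),\pi(y)\}(f(x)-f(y))^2.$$
Let $\mathcal E$ be the larger value of $\mathcal E_F$ for $F=F_{\rm br}$ and $F=F_\Phi$.

**Step 1: from separators to Dirichlet forms.** Use Proposition 5.3 with $\kappa=2$, and Proposition 5.4. Both flows satisfy $F(A,B)\le\Gamma\pi(V)$, where $\Gamma=\exp(d\max\{\Psi_2,\varepsilon\}+C\sqrt{d\log d})$. Also
$$\mathcal E_F=2\iint_{s<s'}F(\{f\le s\},\{f\ge s'\})\,ds\,ds'.$$
Every shortest path between these two sets has an edge on which $f$, clipped to $[s,s']$, changes by at least $(s'-s)/d$. The lighter endpoints of all such edges form a separator.

An edge on which $f$ changes by $u$ qualifies for a set of pairs $(s,s')$ of area at most $\int_0^{d\cdot u}(l+u)\,dl\le d^2u^2$. Hence $\mathcal E\le2d^2\Gamma\mathcal D$.

**Step 2: from mixing to Dirichlet forms.** A sweep need not be reversible, so we adapt the union bound of Gao (2015). For positive semidefinite contractions $K_j$,
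$$\|f-K_1\cdots K_nf\|^2\le\sum_j\langle f,(\mathrm{Id}-K_j)f\rangle.\tag{8}$$
This follows by induction from $\|(\mathrm{Id}-K)f+Ke\|^2\le\langle f,(\mathrm{Id}-K)f\rangle+\langle e,Ke\rangle$. The two sides of that inequality differ by $\langle f-e,K(\mathrm{Id}-K)(f-e)\rangle\ge0$.

Work in $L^2$ of the joint law of $(x,a)$. A sweep is $P=\Pi\mathsf B\Phi^L$, where $\Pi=\mathbb E[\,\cdot\mid x]$ and $\mathsf B$ is the bridge. The flow matrix of $\mathsf B$ given $a$ is $q(x)q(y)\min\{w(x),w(y)\}$ plus a nonnegative diagonal. So $\mathsf B$ is positive semidefinite.

Put $N=|\Phi|^L$ and $O=\operatorname{sign}(\Phi)^L$, with $\operatorname{sign}0=1$. Then
$$P^2=\Pi\,\mathsf B\,N\,(O\Pi O)(O\mathsf BO)\,N$$
is a product of positive semidefinite contractions. We have $\Pi f=f$. The spectral theorem gives $\langle f,(\mathrm{Id}-N)f\rangle\le L\mathcal E$ and $\|f-Of\|^2\le4\mathcal E$. Each conjugated factor therefore contributes at most $2\mathcal E+2\|f-Of\|^2\le10\mathcal E$ to (8). It follows that
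$$\|f-P^{4t_{\rm mix}}f\|^2\le40\,T\mathcal E.$$

After $4t_{\rm mix}$ sweeps, the total variation distance is at most $1/16$. Thus $P^{4t_{\rm mix}}-\pi$ has norm at most $1/8$ on $L^\infty(\pi)$ and at most $2$ on $L^1(\pi)$. By interpolation, its norm on $L^2(\pi)$ is at most $1/2$. Therefore $\operatorname{Var}_\pi f\le160\,T\mathcal E$.

**Step 3: conclusion.** The Gibbs sampler is positive semidefinite, and its Dirichlet form is at least $\mathcal D/(2d)$. By Steps 1 and 2, its spectral gap is at least $1/(640d^3\Gamma T)$. Since $\log(1/\min\pi)\le Cd^2$, we obtain $t_{\rm Gibbs}\le Cd^5\Gamma T$. ∎

### A.6 Proof of Theorem 5.7

We use two published inequalities.

*Eldan et al. (2022, Theorem 1).* An Ising probability measure $\nu$ with interaction $0\preceq J'\prec\mathrm{Id}$ and arbitrary fields satisfies
$$(1-\|J'\|)\operatorname{Var}_\nu f\le\sum_{\text{edges }xy}\frac{\nu(x)\nu(y)}{\nu(x)+\nu(y)}(f(x)-f(y))^2.$$
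Taking $f=\mathbf 1_A$ gives
$$(1-\|J'\|)\min\{\nu(A),\nu(A^c)\}\le2d\,\nu(V).\tag{9}$$
By homogeneity, (9) also holds for unnormalized $\nu$.

*Mossel et al. (2013, Corollary 1.11, with the reverse Hölder inequality).* Let $X$ have a product law $q$. Obtain $X'$ by resampling each coordinate independently with probability $s$. Then for all sets $E,E'$,
$$\mathbb P(X\in E,\,X'\in E')\ge\big(q(E)q(E')\big)^{2/s}.\tag{10}$$

**Part (a).** Fix $a$ and put $\nu=p_a^{1/M}q_a^{1-1/M}$. The bridge flow out of $x$ is at most $\min\{p_a(x),q_a(x)\}\le\nu(x)$. By symmetry, the flow across the cut is at most $\min\{\nu(A),\nu(A^c)\}$.

Multiply $\nu$ by $e^{-x^\top Jx/(2Md)}$, which lies in $[e^{-1/2},1]$. The resulting interaction has norm at most $1-1/d$. By (9) and Hölder's inequality, the flow is at most $4d^2\nu(V)\le4d^2p_a(V)^{1/M}$. Average over $a$ with Jensen's inequality. Since $F_\Phi(A,A^c)\le\delta$, the claim follows from (1).

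**Part (b).** We may assume $\gamma=d\delta\le1$. Let $x\sim\pi$ and $z\sim N(J^{1/2}x,\mathrm{Id})$. The posterior of $x$ given $z$ is a product measure. By (9) with $J'=0$, the best guess from $z$ of whether $x\in A$ is wrong with probability at most $2\gamma$.

Call $x$ *good* if the error probability given $x$ is at most $\sqrt\gamma$. The other states have total mass at most $2\sqrt\gamma$. Let $E$ and $E'$ be the good parts of $A$ and $A^c$. We claim that every product measure $q$ satisfies
$$\min\{q(E),q(E')\}\le\vartheta:=(2\sqrt\gamma)^{s/4}.\tag{11}$$

To see this, note that $J\preceq M\,\mathrm{Id}$, so $z$ can be simulated from an observation $N(\sqrt M\,x,\mathrm{Id})$. The laws $N(\pm\sqrt M,1)$ share a component of mass $s$. Draw $X\sim q$ and its observation. Obtain $X'$ by resampling the spins whose observations came from the shared component.

Then $(X,z)$ and $(X',z)$ have the same law. If $X\in E$ and $X'\in E'$, the guess is wrong for one of them, so this event has probability at most $2\sqrt\gamma$. Now (10) gives (11).

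Next fix $a$. For either kind of step, let $Q(x,\cdot)$ be the proposal, which is a product measure. Define, including on the diagonal,
$$H(x,y)=\min\{p_a(x)Q(x,y),\,p_a(y)Q(y,x)\}.$$
This matrix is positive semidefinite. For the bridge, it is the minimum kernel of A.2.

For DMALA, the $\tanh$ term in coordinate $i$ is affine in $x_i\in\{-1,1\}$, with slope at least $-1/(2\eta^2)$. Hence $Q(x,y)\propto e^{x^\top\Sigma y+l^\top y}$ for a vector $l$ and a symmetric matrix
$$\Sigma\succeq\big(1/\alpha-M/2-1/(4\eta^2)\big)\mathrm{Id}\succeq0.$$
So $H(x,y)=e^{x^\top\Sigma y+l^\top(x+y)}\min\{\phi(x),\phi(y)\}$ for a positive function $\phi$, and the Schur product theorem applies.

Let $E_1=\{x\in E:Q(x,E)\le\vartheta\}$ and $E_1'=\{y\in E':Q(y,E')\le\vartheta\}$. By (11),
$$H(E\setminus E_1,E')\le\vartheta\,p_a(E\setminus E_1),\qquad H(E,E'\setminus E_1')\le\vartheta\,p_a(E'\setminus E_1').$$
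By positive semidefiniteness,
$$2H(E_1,E_1')\le H(E_1,E_1)+H(E_1',E_1')\le\vartheta\,p_a(E_1\cup E_1').$$
Thus $H(E,E')\le\vartheta$. Average over $a$ and add the mass of the states that are not good. Both flows across the cut are at most $\vartheta+2\sqrt\gamma\le4\gamma^{s/8}$. Apply (1). ∎

### A.7 Proof of Proposition 6.1

Take $J=(M/d)\mathbf 1\mathbf 1^\top$, $h=0$ and $\psi(s)=-\frac M{2d}(s^2-c^2d^2)_+$. This $\psi$ is concave and $M$-Lipschitz on $[-d,d]$.

Let $\Theta_m=\{\sigma=md\}$ and $g(m)=\frac M2\min\{m^2,c^2\}-I(m)$. The function $g$ is even, unimodal on $[0,1]$, and has maximum $b>0$. Stirling's formula gives $\pi(\Theta_m)=d^{O(1)}e^{d(g(m)-b)}$ for each nonempty level.

The sets $A=\{\sigma>0\}$ and $V=\{|\sigma|\le1\}$ therefore form the required bottleneck. The argument for (1) gives the bound on $t_{\rm Gibbs}$.

**Step 1: available moves.** Since $\eta=d$, we have $q_a(y)\ge e^{-2}2^{-d}$ for all $a,y$.

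Suppose $|\sigma(x)|\ge2$. The bridge proposes a state with $|\sigma|\le1$ with probability $\Omega(d^{-1/2})$. It rejects such a proposal with probability at least $1-e^{-2M/d}$. So the bridge holds at $x$ with probability at least $d^{-C}$.

All gradient coordinates and single-flip energy changes are bounded, uniformly in $a$. DMALA with $\alpha=1/\log d$ therefore proposes each flip with probability of order $d^{-2}$. For either choice of $\Phi$, holding and each single flip have probability at least $d^{-C}$.

Consequently, when $|\sigma(x)|\ge2$, the sweep kernel satisfies
$$P(x,y)\ge\begin{cases}d^{-C}&\text{if } y=x\text{ or }y\text{ is a neighbor of }x,\\ d^{-C}2^{-d}&\text{if }\sigma(y)=-\sigma(x).\end{cases}$$

**Step 2: contraction.** For $f:\Theta\to\mathbb R$, put
$$\mathcal Q=\|f\|_\pi^2-\|Pf\|_\pi^2=\sum_x\pi(x)\operatorname{Var}_{P(x,\cdot)}f\ \ge\ \sum_{x,y}\pi(x)P(x,x)P(x,y)(f(x)-f(y))^2.$$
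Let $f_m$ be the average of $f$ on $\Theta_m$. Step 1 yields three estimates.

1. *Within levels.* The chain that swaps two opposite spins has spectral gap at least $1/d$ on each level (Diaconis and Shahshahani, 1987). Route each swap as two flips through a level with larger $|\sigma|$. Each edge is used $O(d)$ times, so $\sum_m\pi(\Theta_m)\operatorname{Var}_{\Theta_m}f\le d^C\mathcal Q$.
2. *Adjacent levels.* Let $m,m'$ be adjacent with $mm'\ge0$. Jensen's inequality for a uniform edge between them gives $\min\{\pi(\Theta_m),\pi(\Theta_{m'})\}(f_m-f_{m'})^2\le d^C\mathcal Q$.
3. *Opposite levels.* For $m\ge2/d$, Jensen's inequality gives $\pi(\Theta_m)e^{-dI(m)}(f_m-f_{-m})^2\le d^C\mathcal Q$.

Let $\hat m\ge0$ be a level that maximizes $g$. By unimodality and the second estimate,
$$\pi(\Theta_m)(f_m-f_{\hat m})^2\le d^C\mathcal Q\qquad\text{for every level }m\ge0,$$
and symmetrically on the negative side.

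Choose a level $m\ge2/d$ within $O(1/d)$ of a maximizer of $g-I$. Then $\pi(\Theta_m)e^{-dI(m)}\ge d^{-C}e^{-\tau d}$. Passing from $\hat m$ to $m$, then to $-m$, then to $-\hat m$, we obtain $(f_{\hat m}-f_{-\hat m})^2\le d^Ce^{\tau d}\mathcal Q$.

Together these bounds give $\operatorname{Var}_\pi f\le d^Ce^{\tau d}\mathcal Q$. Each sweep therefore contracts variance by a factor $1-d^{-C}e^{-\tau d}$. Since $\log(1/\min\pi)\le Cd$ and $L=1$, we conclude that $T\le d^Ce^{\tau d}$. ∎
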